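# When can normalization remove compositional effects? A sharp boundary in the Gaussian log-linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional effects in microbiome data are handled either by normalizing the abundance table before the covariates are consulted, or by correcting the regression coefficients afterwards. We determine when the first route can work in the Gaussian log-linear model behind LinDA, with relative abundances observed exactly. The model has $n$ samples, $m$ taxa, a fixed number $d$ of confounders, and a fixed bound $\gamma<1/2$ on the fraction of differential taxa. The error variances are bounded, and the error covariance has spectral norm at most $\Lambda$. As $m,n\to\infty$, some normalization leaves a bias that is uniformly negligible against the standard error if and only if $\gamma<1/(d+2)$ and $n\Lambda/m\to0$. Correction after regression needs only $\Lambda/m\to0$. For independent taxa, a Gaussian covariate and $n/m\to\infty$, randomly chosen reference taxa minimize the limiting worst-case probability of a diverging bias among normalizations that are no noisier. In that regime, every normalization that is accurate on pure noise gives $t$-tests with the Benjamini–Hochberg procedure a limiting worst-case false discovery rate of at least $1-\gamma$.

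## 1 Background

Sequencing reveals the proportions of taxa in a specimen, while the scientific question usually concerns their absolute abundances. A change in some taxa moves the proportions of all the others. The standard way to make the question answerable is to assume that most taxa do not respond to the covariate of interest.

There are two ways to use this assumption. The first is normalization: one scale factor per sample is computed from the abundance table, and the rescaled table is analyzed taxon by taxon. TMM, RLE, CSS and GMPR [2–5] are of this kind. So are the centered log-ratio (CLR) transformation and division by reference taxa selected from the table [6]. The second way lets the covariates take part in the correction. ANCOM-BC [7] and LinDA [1] estimate a common bias in the regression coefficients. Wrench [8], the robust differential abundance test [9] and group-wise normalization [10] also use the sample labels.

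Benchmark studies have repeatedly found an inflated false discovery rate (FDR) after normalization [11, 12]. Zhou, He, Chen and Zhang [1] saw it even when the data followed the count distribution assumed by the downstream test, and they concluded that normalization is insufficient. Such evidence concerns particular methods and leaves open whether a better normalization would succeed. The limits in scale-reliant inference [13] do not settle this either. They come from non-identifiability, whereas the effects are identified once most taxa are null.

The closest theory concerns Gaussian observations of which a minority have shifted means. Kotekal and Gao [14] found the minimax rate for estimating the common mean. Diakonikolas, Iakovidis, Kane and Pittas [15] treated the multivariate problem. If taxa are viewed as points in $\mathbb R^n$, their results essentially give a successful normalization when $n/m\to0$, the errors have identity covariance and there are no confounders. Lower bounds for estimating the whole mean vector do not give a converse. A normalization has to be accurate only along one direction of $\mathbb R^n$, that of the covariate, and the table carries information about this direction.

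In this paper we prove necessary and sufficient conditions for normalization to succeed in the Gaussian log-linear model. The lower bounds cover every measurable, possibly randomized, rule. They show that regression followed by bias correction, the strategy of [1], solves problems that no normalization can solve.

The proofs borrow a deconvolution kernel from Jin [16], the combination of one-dimensional projections as in [15], and the Helly argument behind halfspace depth [17]. They also use the second moment method for spiked matrices [18], and the representation of a weakly coupled spin system as a log-concave mixture of product measures [19, 20].

## 2 Results

All results concern the Gaussian log-linear model with exactly observed relative abundances. Formal statements are in Section 5.

### 2.1 The boundary

An error in the scale factors adds the same amount to the estimated coefficient of every taxon. Let $b$ be this amount in standard-error units. We call a method *consistent* if $b\to0$ in probability, uniformly over designs and parameters. For fixed $d$ and $\gamma<1/2$, and $m,n\to\infty$, Theorem 1 and Proposition 1 give the following.

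| Method | Differential fraction | Sample size and dependence | Status of the conditions |
|---|---|---|---|
| Normalization | $\gamma<1/(d+2)$ | $n\Lambda/m\to0$ | necessary and sufficient |
| Correction after regression | $\gamma<1/2$ | $\Lambda/m\to0$ | sufficient |

**Confounders.** The first condition has a simple cause. Split the taxa into three blocks, and consider three groups of samples. Double the first block to pass from group 0 to group 1, and the second block to pass from group 1 to group 2. Doubling the third block now restores the composition of group 0. Each of the three comparisons changes only a third of the taxa, so the majority rule identifies each of them. But the three corrections multiply to 2, while ratios of scale factors around a cycle multiply to 1. No single normalized table serves all three comparisons. Theorem 2 extends this to $d+2$ groups, and Helly's theorem shows that no such conflict occurs below $1/(d+2)$.

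**Sample size.** The second condition says that large studies are the difficult ones. For independent taxa, a test that sees the covariate detects effects of order $n^{-1/2}$. Effects much smaller than $(mn)^{-1/4}$ can be invisible in the unlabeled table. When $n\gg m$, effects between these two scales produce a significant bias that a normalization cannot locate.

### 2.2 Beyond the boundary

Suppose that taxa are independent with unit variances, the covariate is Gaussian, and $n/m\to\infty$. Normalizing by $r$ randomly chosen taxa adds noise of variance $1/r$. It can go badly wrong only when one of them is differential, which has limiting probability at most $1-(1-\gamma)^r$. Theorem 3 shows that no normalization with at most this much noise has a smaller limiting worst-case failure probability.

In particular, suppose the scale factors are accurate on pure noise, as those of CLR are. Then $t$-tests followed by the Benjamini–Hochberg (BH) procedure have limiting worst-case FDR at least $1-\gamma$, whatever the nominal level. With 5% differential taxa this is 95%. At the same parameters, correction after regression controls the FDR asymptotically. Corollary 1 gives the FDR lower bound for a binary covariate, either with a confounder and $n/m\to\infty$, or without confounders and $n/m^{3/2}\to\infty$.

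## 3 Discussion

Both conditions are close to the settings simulated in [1]. The design with two confounders has threshold $\gamma=1/4$, and the dense signal there is 20%. The correlated setting has $m=500$ and a correlation matrix with largest eigenvalue 10.5. With equal variances, $n\Lambda/m$ would be about 1 at $n=50$ and about 4 at $n=200$. These numbers are only a guide, since our statements are asymptotic and worst-case.

The results have several limits. The normalization that attains the boundary searches over a sphere and takes $d$, $\gamma$, $\Lambda$ and the variance bound as known. It proves existence, and we do not claim that it is fast or that any method in current use attains the boundary. Our positive results ignore read sampling and zeros. The lower bounds on $b$ do cover scale factors computed from multinomial counts with independent library sizes, because these are randomized normalizations. Our positive FDR statement needs a signal condition like Condition (x) of [1]. Finally, for a binary covariate without confounders, we do not determine what happens between $n\asymp m$ and $n\asymp m^{3/2}$.

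## 4 Conclusions

In the Gaussian log-linear model, a null majority identifies differential abundance, but it does not guarantee that a consistent normalization exists. That requires a differential fraction below $1/(d+2)$ and a sample size that is small against $m/\Lambda$. Outside this region, uniform removal of the compositional bias must use the covariate being tested.

## 5 Methods

### 5.1 Setup

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The $i$th row of a matrix $W$ is $W_i$. Positive constants $c,C$ may change between occurrences.

Let $L=(\log X_{is})$ be the $m\times n$ table of log absolute abundances. Following [1], assume
$$L=\alpha u^\top+\beta G^\top+E. \tag{1}$$
Here $u\in\mathbb R^n$ is the covariate of interest, and $G=(\mathbf 1,c_1,\dots,c_d)$ holds the intercept and the confounders. The columns of $E$ are independent $N(0,\Sigma)$. Taxon $i$ is differential if $\alpha_i\ne0$.

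Fix $d\ge0$, $\gamma\in(0,1/2)$ and $\sigma_0\in(0,1]$. For $\Lambda\ge1$ and $n\ge d+3$, let $\mathcal P$ be the class of models (1) such that:

- the design $(u,G)$ is deterministic and has full column rank;
- at most $\lceil\gamma m\rceil$ taxa are differential;
- $\sigma_i^2:=\Sigma_{ii}\in[\sigma_0^2,1]$ for all $i$, and $\|\Sigma\|\le\Lambda$.

The nonzero $\alpha_i$ and the matrix $\beta$ are unrestricted. Limits are taken as $n\to\infty$, with $m=m_n\to\infty$ and $\Lambda=\Lambda_n$.

Let $\bar L\in\mathbb R^n$ be the vector of column means of $L$. Observing the relative abundances is equivalent to observing the CLR table $W=L-\mathbf 1\bar L^\top$. A **normalization** is a measurable function $g\in\mathbb R^n$ of $W$ and of independent auxiliary randomness. It may depend on the parameters that define $\mathcal P$. The normalized table is
$$W-\mathbf 1g^\top=L+\mathbf 1\Delta^\top,\qquad \Delta=-\bar L-g .$$

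### 5.2 Residual bias

Let $P$ and $P'$ project onto the orthogonal complements of the columns of $G$ and of $(u,G)$, respectively. Put $\tilde u=Pu$ and $\nu=n-d-2$, and define
$$b=\langle\Delta,\tilde u\rangle/|\tilde u|,\qquad e=|P'\Delta|/\sqrt\nu .$$
The least squares $t$-statistic for $u$ in row $i$ of the normalized table is
$$T_i=\frac{|\tilde u|\alpha_i+\xi_i+b}{\hat\sigma_i},\qquad \xi_i=\frac{\langle E_i,\tilde u\rangle}{|\tilde u|},\qquad \hat\sigma_i=\frac{|P'(E_i+\Delta)|}{\sqrt\nu}. \tag{2}$$
Absolute abundances would give the same expression with $\Delta=0$. A sequence of normalizations is **consistent** if $\sup_{\mathcal P}\mathbb P(|b|>x)\to0$ for every $x>0$.

Throughout, FDR refers to the BH procedure at a fixed level $q\in(0,1)$. It is applied to the p-values $2F_\nu(-|T_i|)$, where $F_\nu$ is the $t$ distribution function.

### 5.3 Normalization procedure

For $\Omega>0$ let
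$$\psi_\sigma(y)=\int_{-1}^1(1-|x|)\,e^{\sigma^2\Omega^2x^2/2}\cos(\Omega xy)\,dx,\qquad k(y)=\Big\{\frac{\sin(y/2)}{y/2}\Big\}^2 .$$
If $Y\sim N(a,\sigma^2)$, then $\mathbb E\psi_\sigma(Y)=k(\Omega a)$, as in [16]. Given estimates $\tilde\sigma_i$, define
$$A(v,t)=\frac1m\sum_{i=1}^m\psi_{\tilde\sigma_i}(\langle v,W_i\rangle-t).$$
This estimates the fraction of taxa whose noise-free projection on $v$ is close to $t$. For $\gamma<1/(d+2)$ and $n\Lambda<m$, set
$$\eta=\frac14\Big(\frac1{d+2}-\gamma\Big),\quad Q=\min\Big(n,\frac m{n\Lambda}\Big),\quad \Omega^2=\frac{\log Q}8,\quad \delta_0=\frac2{\Omega\sqrt\eta}. \tag{3}$$

> **Algorithm 1.**
>
> 1. Let $\hat W$ be the singular value decomposition of $W$ truncated at rank $d+3$. Put $\tilde\sigma_i=\min(1,|W_i-\hat W_i|/\sqrt n)$.
> 2. For unit vectors $v\perp\mathbf 1$ and $t\in\mathbb R$, accept $(v,t)$ if $A(v,t)>1-\gamma-\eta$.
> 3. Return the shortest $g$ with $|\langle v,g\rangle-t|\le\delta_0$ for all accepted pairs. Return $0$ if there is none.

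Since $A$ is continuous, a countable dense set of pairs gives the same constraints. The output is therefore measurable.

**Remark 1 (correction after regression).** If the covariates may be used, the single direction $v=\tilde u/|\tilde u|$ is enough. In (3), take $\eta=(1/2-\gamma)/4$ and $Q=\min(n,m/\Lambda)$. Use $\tilde\sigma_i=\min(1,|P'W_i|/\sqrt\nu)$. Return $g=tv$ for an accepted $t$, or $0$ if there is none. This is LinDA with the mode of the coefficients replaced by a deconvolution estimate of their dominant atom.

### 5.4 The boundary for consistent normalization

**Theorem 1.** *A consistent sequence of normalizations for $\mathcal P$ exists if and only if*
$$\gamma<\frac1{d+2}\qquad\text{and}\qquad\frac{n\Lambda}m\to0 .$$
*Under these conditions, Algorithm 1 satisfies $\inf_{\mathcal P}\mathbb P(|P\Delta|\le\delta_0)\to1$. In particular, both $b$ and $e$ tend to zero in probability.*

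The first condition is necessary because of the following finite-sample bound.

**Theorem 2.** *Let $K=d+2$, $\gamma\ge1/K$ and $a>0$. Divide the samples into $K$ groups of size at least $\lfloor n/K\rfloor$. For every normalization, even one that knows the groups, there is a model in $\mathcal P$ whose covariates are group indicators, with $\Sigma=I$ and all $\alpha_i\in\{0,a\}$, such that*
$$\mathbb P\Big(|b|\ge\frac aK\sqrt{\lfloor n/K\rfloor/2}\Big)\ge\frac1K .$$

For comparison, we record what the covariates make possible. For independent taxa with equal variances, consistency of this kind follows from [14].

**Proposition 1.** *If $\Lambda/m\to0$, the correction in Remark 1 has $b\to0$ and $e\to0$ in probability, uniformly over $\mathcal P$.*

### 5.5 Asymptotic FDR

**Proposition 2.** *Consider a sequence of models in $\mathcal P$ with $\Lambda/m\to0$, and a normalization or correction with $b,e\to0$ in probability. Let $\zeta\sim N(0,1)$, and suppose that for some $t_0>0$,*
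$$\liminf\frac1m\sum_{i=1}^m\mathbb P\big(\big|\zeta+|\tilde u|\alpha_i/\sigma_i\big|>t_0\big)>\mathbb P(|\zeta|>t_0)/q. \tag{4}$$
*Then $\limsup\mathrm{FDR}\le q$.*

We now turn to the other side of the boundary. A sequence of normalizations has **noise at most $\tau$** if, when $L$ has independent $N(0,1)$ entries,
$$\frac1n\sum_{s=1}^n(\Delta_s-\bar\Delta)^2\le\tau^2+o_{\mathbb P}(1).$$
CLR has noise $0$. Division by the geometric mean of $r$ randomly chosen taxa has noise $r^{-1/2}$.

**Theorem 3.** *In (1), let $\Sigma=I$, $\beta=0$ and $u\sim N(0,I_n)$. Let $G$ have full column rank, and let $u,G,E$ be independent. Let $\kappa=\kappa_n>0$ satisfy $\kappa^2\sqrt{m(m+n)}\to0$. Let $\mathcal A$ be the set of $\alpha$ with between $\gamma m/2$ and $\gamma m$ nonzero entries, all in $[\kappa/4,\kappa/2]$. The following hold for every sequence of normalizations and every positive sequence $\delta_n\to0$.*

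*(i) $\liminf\sup_{\alpha\in\mathcal A}\mathbb P(|b|>\delta_n\kappa\sqrt n)\ge\gamma$.*

*(ii) Suppose that $n/m\to\infty$, the noise is at most $\tau<\infty$, and $r\ge1$ is an integer with $(r-1)\tau^2<1$. Then*
$$\liminf\sup_{\alpha\in\mathcal A}\mathbb P(|b|>\delta_n\kappa\sqrt n)\ge1-(1-\gamma)^r .$$
*If $\delta_n\kappa\sqrt n\to\infty$, then $r$ random reference taxa attain equality, with $\tau^2=1/r$.*

*(iii) Under the assumptions of (ii), if $\kappa\sqrt n\to\infty$, then*
$$\liminf\sup_{\alpha\in\mathcal A}\mathrm{FDR}\ge(1-\gamma)\{1-(1-\gamma)^r\}. \tag{5}$$
*For noise $0$, the left side is at least $1-\gamma$.*

A sequence $\kappa$ as in (iii) exists whenever $n/m\to\infty$. For such $\kappa$, at least $\gamma m/2$ standardized effects diverge, so (4) holds. The correction in Remark 1 therefore controls the FDR asymptotically on $\mathcal A$.

**Corollary 1.** *Let $\Sigma=I$, and let the $u_s$ be independent uniform signs. Suppose the noise is at most $\tau<\infty$ and $(r-1)\tau^2<1$. In each of the following cases, (5) holds for some $\kappa$ with $\kappa\sqrt n\to\infty$.*

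*(a) $d\ge1$ and $n/m\to\infty$. The first confounder is $c_1=z-u$, where $z,c_2,\dots,c_d$ are standard Gaussian vectors, independent of each other and of $u$. Its coefficient vector is $\alpha$, and the other columns of $\beta$ are zero.*

*(b) $d=0$, $\beta=0$ and $n/m^{3/2}\to\infty$.*

---

## Supplementary notes

### S1 Technical details

Besides the Berry–Esseen theorem, we use the following standard facts.

- **(F1)** If $Y\sim N(0,\Sigma)$ and $f$ is $\ell$-Lipschitz, then $\operatorname{var}f(Y)\le\ell^2\|\Sigma\|$ and $\mathbb P(|f(Y)-\mathbb Ef(Y)|>x)\le2\exp\{-x^2/(2\ell^2\|\Sigma\|)\}$.
- **(F2)** In (1), $\mathbb E\|E\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{n\|\Sigma\|}$. A standard Gaussian $l\times n$ matrix $H$ satisfies $\|HH^\top-nI\|\le C(\sqrt{ln}+l)$ with probability at least $1-2e^{-l}$ [21].
- **(F3)** Let $a$ range over a subspace of $\mathbb R^m$ of dimension $D$. The vectors $(\arctan a_i)_i$ have an $\epsilon$-net in the norm $m^{-1}\sum_i|\cdot|$ of size at most $(C/\epsilon)^C$, for $\epsilon<1$. Here $C$ depends only on $D$ [22, Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18].
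- **(F4)** If $y$ has density proportional to $e^{-U}$ with $\nabla^2U\succeq I/j$, then $\operatorname{var}f(y)\le j\,\mathbb E|\nabla f(y)|^2$ [19].
- **(F5)** Compact convex subsets of $\mathbb R^D$ have a common point if every $D+1$ of them do (Helly's theorem).

We state four lemmas and then prove them. Let $\mu_i=\mathbb EL_i\in\mathbb R^n$.

**Lemma S1.** *Let $\mathcal V$ be either the set of unit vectors orthogonal to $\mathbf 1$, with $N=n$, or the singleton $\{\tilde u/|\tilde u|\}$, with $N=1$. Suppose $Q=\min\{n,m/(N\Lambda)\}\to\infty$ and $\Omega^2=(\log Q)/8$. Suppose $\tilde\sigma_i\in[0,1]$ and $m^{-1}\sum_i|\tilde\sigma_i-\sigma_i|=O_{\mathbb P}(Q^{-1/2})$ uniformly over $\mathcal P$. Then, uniformly over $\mathcal P$,*
$$\sup_{v\in\mathcal V,\,t\in\mathbb R}\Big|A\big(v,t-\langle v,\bar L\rangle\big)-\frac1m\sum_ik\big\{\Omega(\langle v,\mu_i\rangle-t)\big\}\Big|=o_{\mathbb P}(1).$$

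In the next two lemmas, $\theta_1,\dots,\theta_m$ are independent draws from a mean-zero law $\pi$ on the unit sphere of $\mathbb R^4$. They are stacked into $\theta\in\mathbb R^{4m}$, and
$$M=\kappa\theta u^\top+H,\qquad\rho=\kappa^2m,\qquad\lambda=\kappa^2\sqrt{m(m+n)}\to0 .$$
Here $u\sim N(0,I_n)$, $H$ is a standard Gaussian $4m\times n$ matrix, and $\theta,u,H$ are independent.

**Lemma S2.** *The total variation distance between the laws of $M$ and $H$ tends to zero, and $|\mathbb E(\theta\mid M)|=o_{\mathbb P}(1)$.*

**Lemma S3.** *From $(\theta,M)$ and independent randomness one can construct $\theta'\sim\pi^{\otimes m}$, independent of $M$, such that*
$$\sup_{|v|=1}\mathbb E\{\langle v,\theta-\theta'\rangle^2\mid M\}=o_{\mathbb P}(1).$$

We apply these lemmas to a particular $\pi$. Fix $p\in(0,1/2)$. Let $B_i\sim\text{Bernoulli}(p)$, let $U_i$ be uniform on $[1/4,1/2]$, and let $\omega_i$ be uniform on the unit sphere of $\mathbb R^3$, all independent. Put
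$$x_i=B_iU_i,\qquad x_*=\mathbb Ex_i>0,\qquad\theta_i=\Big(x_i-x_*,\ \sqrt{1-(x_i-x_*)^2}\;\omega_i\Big). \tag{S1}$$
The first coordinate will carry the effect of taxon $i$. The other three make $|\theta_i|$ constant, so that the log likelihood of $\theta$ is exactly quadratic.

**Lemma S4.** *Let $\theta$ follow (S1), and let $\zeta\sim N(0,1)$ be independent of it. Let $r\ge1$ be an integer and $(r-1)\tau^2<1$. There is $C=C(p,r,\tau)$ such that*
$$\mathbb P\big\{|x_*+\langle v,\theta\rangle+\sigma\zeta|\le\delta\max(1,|v|)\big\}\le(1-p)^r+C\delta^{1/4}$$
*for all $m$, $\delta\in(0,1)$, $\sigma\ge0$ and $|v|\le\tau$. For $r=1$ the bound holds for all $v$.*

**Proof of Lemma S1.** For $\sigma\le1$ and $\Omega\ge1$, with $C_\Omega=Ce^{\Omega^2}$,
$$|\psi_\sigma|\le C_\Omega,\qquad|\partial_\sigma\psi_\sigma|\le C_\Omega,\qquad|\psi_\sigma'(y)|\le C_\Omega/(1+y^2).$$
The last bound follows from two integrations by parts, because $x(1-|x|)e^{\sigma^2\Omega^2x^2/2}$ vanishes at $\pm1$ and has a Lipschitz derivative. Replacing $\tilde\sigma_i$ by $\sigma_i$ thus changes $A$ by $O_{\mathbb P}(C_\Omega Q^{-1/2})=o_{\mathbb P}(1)$, uniformly in $(v,t)$.

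Since $v\perp\mathbf 1$, the vector $a=(\langle v,\mu_i\rangle-t)_i$ lies in a fixed subspace of dimension at most $d+2$. It suffices to bound
$$D(a,v)=\frac1m\sum_i\big[\psi_{\sigma_i}\{a_i+(Ev)_i\}-k(\Omega a_i)\big]$$
over this subspace and $v\in\mathcal V$. For fixed $(a,v)$ the mean is zero. With $\epsilon=Q^{-1/4}$, (F1) gives
$$\mathbb P\{|D(a,v)|>C_\Omega\epsilon\}\le2e^{-m\epsilon^2/(2\Lambda)}\le2e^{-N\sqrt Q/2}. \tag{S2}$$

By (F1) and (F2), $\sup_{v\in\mathcal V}|Ev|\le3\sqrt m$ with probability tending to one. On this event, $|D(a,v)-D(a,v')|\le3C_\Omega|v-v'|$.

Next, $1+a^2\le2(1+y^2)\{1+(a+y)^2\}$ for real $a,y$. Hence
$$|\psi_\sigma(a+y)-\psi_\sigma(a'+y)|\le2C_\Omega(1+y^2)|\arctan a-\arctan a'| .$$
The left side is also at most $2C_\Omega$. Take the geometric mean of these two bounds and apply the Cauchy–Schwarz inequality. The $k$ terms are handled by taking expectations. On the same event we obtain
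$$|D(a,v)-D(a',v)|\le CC_\Omega\Big(\frac1m\sum_i|\arctan a_i-\arctan a_i'|\Big)^{1/2}.$$

Take an $\epsilon$-net of $\mathcal V$, of size at most $(3/\epsilon)^N$, and an $\epsilon^2$-net from (F3). The number of pairs is at most $e^{CN\log Q}$. By (S2) and a union bound, $\sup|D|\le CC_\Omega\epsilon=O(Q^{-1/8})$ with probability tending to one. ∎

**Proof of Lemma S2.** Let $\mathbb E_0$ denote expectation under the law of $H$. Let $\mathcal L_\theta$ be the likelihood ratio of $M$, given $\theta$, against that law. Put $\mathcal L=\int\mathcal L_\theta\,d\pi^{\otimes m}$ and $\mathcal N=\int\theta\mathcal L_\theta\,d\pi^{\otimes m}$, so that $\mathbb E(\theta\mid M)=\mathcal N/\mathcal L$.

Take an independent copy $(\theta^*,u^*)$ of $(\theta,u)$. Set $w=\kappa^2\langle u,u^*\rangle$ and $\chi(t)=\log\mathbb Ee^{t\langle\theta_1,\theta_1^*\rangle}$. Gaussian integration gives
$$\mathbb E_0\mathcal L^2=\mathbb Ee^{w\langle\theta,\theta^*\rangle}=\mathbb Ee^{m\chi(w)},\qquad\mathbb E_0|\mathcal N|^2=\mathbb E\{m\chi'(w)e^{m\chi(w)}\}.$$
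For $j=1,2$, let $R_j$ be a sum of $jm$ independent copies of $\langle\theta_1,\theta_1^*\rangle$. It is sub-Gaussian with variance proxy $jm$, and $\kappa^2|R_j|\le2\lambda$. For small $\lambda$,
$$\mathbb Ee^{jm\chi(w)}=\mathbb E(1-\kappa^4R_j^2)^{-n/2}\le\mathbb Ee^{n\kappa^4R_j^2}\le(1-4\lambda^2)^{-1/2}. \tag{S3}$$
The case $j=1$ gives $\mathbb E_0(\mathcal L-1)^2\to0$, which proves the first claim.

We have $\chi'(0)=0$, $|\chi''|\le1$ and $|\chi'''|\le2$. Therefore
$$|\chi'(w)|\le|w|,\qquad|\chi'(w)+\chi'(-w)|\le2w^2,\qquad|\chi(w)-\chi(-w)|\le|w|^3 .$$
Since $w$ is symmetric,
$$\mathbb E_0|\mathcal N|^2=\frac m2\,\mathbb E\Big[\{\chi'(w)+\chi'(-w)\}e^{m\chi(w)}+\chi'(-w)\{e^{m\chi(-w)}-e^{m\chi(w)}\}\Big]\le\mathbb E\{(mw^2+m^2w^4)e^{m\chi(w)}\}.$$
Now $\mathbb Ew^{2l}\le C_l(\kappa^4n)^l$ and $m\kappa^4n\le\lambda^2$. The Cauchy–Schwarz inequality and (S3) with $j=2$ yield $\mathbb E_0|\mathcal N|^2\le C\lambda^2$. Thus $|\mathcal N|/\mathcal L\to0$ in probability under the law of $H$. By the first claim, the same holds under the law of $M$. ∎

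**Proof of Lemma S3.** By (F2) and Lemma S2, with probability tending to one,
$$\kappa^2\|MM^\top-nI\|\le C_0\lambda. \tag{S4}$$
Off this event, draw $\theta'$ independently. On it, argue conditionally on $M$, and write $\bar\theta=\mathbb E(\theta\mid M)$.

Integrating out $u$ gives $\mathcal L_\theta\propto\exp[\kappa^2|M^\top\theta|^2/\{2(1+\rho)\}]$. As $|\theta|^2=m$ is constant, the posterior has density proportional to $e^{\theta^\top J\theta/2}$ with respect to $\pi^{\otimes m}$, where
$$J=\frac{\kappa^2(MM^\top-nI)}{1+\rho}+2C_0\lambda I,\qquad0\prec J\preceq jI,\qquad j=3C_0\lambda .$$
We may assume $j\le1/2$.

Given $\theta$, draw $y\sim N(J\theta,J)$. The joint density of $(\theta,y)$ is proportional to $\exp(\langle y,\theta\rangle-y^\top J^{-1}y/2)$. Let $\phi$ be the log Laplace transform of $\pi$, so that $0\preceq\nabla^2\phi\preceq I$. Given $y$, the $\theta_i$ are independent, with laws $\pi_{y_i}\propto e^{\langle y_i,\cdot\rangle}\pi$ and means $\nabla\phi(y_i)$.

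The density of $y$ is proportional to $\exp\{-y^\top J^{-1}y/2+\sum_i\phi(y_i)\}$. Since $1/j-1\ge1/(2j)$, (F4) gives
$$\operatorname{var}f(y)\le2j\,\mathbb E|\nabla f(y)|^2. \tag{S5}$$
Also $\mathbb Ey=J\bar\theta$. Hence $\mathbb E|y_i|\le\sqrt{8j}+j|\bar\theta|$ for every $i$.

The Kullback–Leibler divergence of $\pi_{y_i}$ from $\pi$ is at most $|y_i|^2/2$. By Pinsker's inequality, their total variation distance is at most $|y_i|/2$. Given $y$, couple each $\theta_i$ maximally with $\theta_i'\sim\pi$, independently over $i$. Then $\theta'\sim\pi^{\otimes m}$ whatever the values of $y$ and $M$.

Let $v=(v_1,\dots,v_m)$ be a unit vector. Given $y$, the variable $\langle v,\theta-\theta'\rangle$ has variance at most $2\sum_i|v_i|^2|y_i|$ and mean $f(y)=\sum_i\langle v_i,\nabla\phi(y_i)\rangle$. Here $|\nabla f|\le1$ and $\mathbb Ef(y)=\langle v,\bar\theta\rangle$. By (S5),
$$\mathbb E\{\langle v,\theta-\theta'\rangle^2\mid M\}\le2(\sqrt{8j}+j|\bar\theta|)+2j+|\bar\theta|^2 .$$
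This bound does not depend on $v$, and it is $o_{\mathbb P}(1)$ by Lemma S2. ∎

**Proof of Lemma S4.** We may assume that $\delta$ is small. Put $Y=x_*+\langle v,\theta\rangle+\sigma\zeta$, $R=\max(1,|v|)$ and $\epsilon=\sqrt\delta$. Write $v_i=(w_i,w_i')\in\mathbb R\times\mathbb R^3$. Note that $|x_i-x_*|\le1/2$, and that $\langle w_i',\omega_i\rangle$ is uniform on $[-|w_i'|,|w_i'|]$.

Suppose $\sigma\ge\epsilon R$, or $|w_i'|\ge\epsilon R/4$ for some $i$. Condition on everything except $\zeta$, or except $\omega_i$, respectively. Then $Y$ has density at most $C/(\epsilon R)$, so $\mathbb P(|Y|\le\delta R)\le C\epsilon$. From now on, assume that neither case occurs.

Call $i$ *heavy* if $|w_i|\ge\epsilon R$. For heavy $i$ with $B_i=1$, the variable $Y$ is monotone in $U_i$, with derivative at least $\epsilon R/2$ in absolute value. Thus
$$\mathbb P(|Y|\le\delta R,\ B_i=1)\le C\epsilon. \tag{S6}$$
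If there are at least $r$ heavy indices, apply (S6) to $r$ of them. This gives the bound $(1-p)^r+Cr\epsilon$.

Suppose there are fewer than $r$ heavy indices. Let $V$ be the sum of $\langle v_i,\theta_i\rangle$ over the other indices, and let $\varsigma^2$ be the sum of their $|v_i|^2$. The summands are independent, centered and bounded by $2\epsilon R$. Since $\operatorname{cov}(\theta_i)\succeq cI$, we have $c\varsigma^2\le\operatorname{var}V\le\varsigma^2$. Also $V$ is independent of $Y-V$. If $\varsigma\ge\sqrt\epsilon R$, the Berry–Esseen theorem gives
$$\mathbb P(|Y|\le\delta R)\le C(\delta+\epsilon)R/\varsigma\le C\sqrt\epsilon .$$

Finally, suppose $\varsigma<\sqrt\epsilon R$. Then $R=1$: for $r\ge2$ because $|v|\le\tau<1$, and for $r=1$ because $|v|=\varsigma<R$. By (S6), at a cost of $Cr\epsilon$ we may restrict to the event that $B_i=0$ for all heavy $i$. On this event,
$$\Big|Y-x_*\Big(1-\sum_{i\text{ heavy}}w_i\Big)-V-\sigma\zeta\Big|\le r\epsilon/4 .$$
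The sum over heavy indices is at most $\tau\sqrt{r-1}<1$. So $|Y|\le\delta$ forces $|V+\sigma\zeta|\ge c$. Since $\operatorname{var}(V+\sigma\zeta)\le2\epsilon$, this has probability at most $C\epsilon$. ∎

**Proof of Theorem 2.** Number the groups $0,\dots,K-1$. Partition the taxa into sets $S_0,\dots,S_{K-1}$ of size at most $\lceil m/K\rceil$. Put $f_l=a\sum_{j<l}\mathbf 1_{S_j}$, so that $f_0=0$ and $f_K=a\mathbf 1$.

Define $K$ models with the same errors $E$. In models $0,\dots,K-2$, group $l$ has mean log abundance $f_l$. Model $K-1$ differs only in that group $0$ has mean $f_K$. In model $j$, let $u$ indicate group $j+1$ modulo $K$. Let the confounders indicate the $d$ groups other than $j$ and $j+1$. Then $\alpha=f_{j+1}-f_j=a\mathbf 1_{S_j}$, so every model belongs to $\mathcal P$.

All models produce the same $W$, and hence the same $g$ when the auxiliary randomness is shared. The vector $\Delta$ is common to models $0,\dots,K-2$. In model $K-1$ it is lower by $a$ on group $0$.

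Let $D_j$ be the least squares coefficient of $u$ for the response $\Delta$ in model $j$. It is the mean of $\Delta$ over group $j+1$ minus its mean over group $j$. The sum telescopes to $\sum_jD_j=-a$. So $\max_j|D_j|\ge a/K$ always, and some $j$ has $\mathbb P(|D_j|\ge a/K)\ge1/K$. In that model $b=|\tilde u|D_j$. Moreover, $|\tilde u|^{-2}$ is the sum of the two reciprocal group sizes, which is at most $2/\lfloor n/K\rfloor$. ∎

**Proof of Theorem 3.** Fix $p\in(\gamma/2,\gamma)$ and draw $\alpha_i=\kappa x_i$ as in (S1). Then $\alpha\in\mathcal A$ with probability tending to one. It suffices to prove the lower bounds under this prior, with $(1-p)^r$ in place of $(1-\gamma)^r$, and then let $p\uparrow\gamma$. For (i) we take $r=1$.

*Reduction to a linear form in $\theta$.* Form $M=\kappa\theta u^\top+H$, using $E$ for the rows of $H$ that correspond to first coordinates. These rows of $M$ form the matrix $M^{(1)}=L-\kappa x_*\mathbf 1u^\top$, whose CLR transform is $W$. The normalized table therefore equals $M^{(1)}-\mathbf 1h^\top$, where $h$ is a function of $M^{(1)}$ and the auxiliary randomness. Hence
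$$\Delta=-h-\kappa x_*u,\qquad-b|\tilde u|=\kappa x_*|\tilde u|^2+\langle Ph,u\rangle. \tag{S7}$$

Let $\mathcal F$ be generated by $M$, $G$ and the auxiliary randomness. Given $\mathcal F$ and $\theta$, the vector $u$ is Gaussian with mean $\kappa M^\top\theta/(1+\rho)$ and covariance $I/(1+\rho)$. It follows that
$$-\frac{b|\tilde u|}{\kappa n}=x_*\frac{|\tilde u|^2}n+\langle v,\theta\rangle+\sigma\zeta,\qquad v=\frac{MPh}{n(1+\rho)},\qquad\sigma=\frac{|Ph|}{\kappa n\sqrt{1+\rho}}. \tag{S8}$$
Here $v$ and $\sigma$ are $\mathcal F$-measurable, and $\zeta\sim N(0,1)$ is independent of $(\mathcal F,\theta)$.

Take $\theta'$ from Lemma S3. For any $\mathcal F$-measurable $v$, the conditional Markov inequality gives $|\langle v,\theta-\theta'\rangle|=o_{\mathbb P}(1)\max(1,|v|)$. Moreover, $\mathcal F$, $\theta'$ and $\zeta$ are independent. Apply Lemma S4 to $\theta'$, conditionally on $\mathcal F$. For any $\mathcal F$-measurable $(v,\sigma)$ and any $\delta_n'\to0$, we obtain
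$$\mathbb P\{|x_*+\langle v,\theta\rangle+\sigma\zeta|\le\delta_n'\}\le(1-p)^r+o(1). \tag{S9}$$
This holds without restriction for $r=1$. For $r\ge2$ it holds whenever $|v|\le\tau+o_{\mathbb P}(1)$, since the strict inequality $(r-1)\tau^2<1$ allows us to enlarge $\tau$ slightly.

*Part (i).* As $|\tilde u|^2/n\to1$ in probability, this follows from (S8) and (S9) with $r=1$.

*Part (ii).* If $M^{(1)}$ is replaced by a pure noise table, then $h$ becomes $-\Delta$ for that table. The noise assumption and Lemma S2 thus give $|Ph|^2/n\le\tau^2+o_{\mathbb P}(1)$. By (S4) and $n/m\to\infty$, we have $\|M\|^2/n\to1$. So $|v|\le\tau+o_{\mathbb P}(1)$, and (S9) gives the lower bound.

For attainment, note that $r$ random taxa are all null with probability at least $(1-\gamma)^r-o(1)$. On this event, $b\sim N(0,1/r)$.

*Part (iii).* Take $\delta_n=(\kappa\sqrt n)^{-1/2}$. By (S7), $e=|P'h|/\sqrt\nu=O_{\mathbb P}(1)$. Hence $m^{-1}\sum_i(\xi_i^2+\hat\sigma_i^2)=O_{\mathbb P}(1)$.

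On the event $|b|>(\kappa\sqrt n)^{1/2}$, formula (2) shows that all but $o_{\mathbb P}(m)$ null taxa have p-values below $q/3$. When more than $m/3$ p-values are below $q/3$, BH rejects all of them. The false discovery proportion on this event is therefore at least $1-\gamma-o_{\mathbb P}(1)$. Taking expectations proves (5). For noise $0$, let $r\to\infty$. ∎

**Proof of Theorem 1.** *Sufficiency.* All bounds are uniform over $\mathcal P$. Write $W=\Theta+E$, where $\Theta=\alpha u^\top+\beta G^\top-\mathbf 1\bar L^\top$ has rank at most $d+3$. Then $\|\hat W-W\|\le\|E\|$, so $\|\hat W-\Theta\|\le2\|E\|$. By (F2),
$$\sum_i|\hat W_i-\Theta_i|^2\le8(d+3)\|E\|^2=O_{\mathbb P}(m).$$
Also $|\tilde\sigma_i-\sigma_i|\le|\hat W_i-\Theta_i|/\sqrt n+\big||E_i|/\sqrt n-\sigma_i\big|$. The average of these errors is thus $O_{\mathbb P}(n^{-1/2})$, and Lemma S1 applies with $N=n$.

Work on the event that the error in Lemma S1 is at most $\eta/3$. Take $m$ so large that $\lceil\gamma m\rceil/m\le\gamma+\eta/3$. Call $(v,t)$ *admitted* if Algorithm 1 accepts $(v,t-\langle v,\bar L\rangle)$. Two facts hold.

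(A) If $v$ is a unit vector in the range of $P$, then $(v,0)$ is admitted. Indeed, $\langle v,\mu_i\rangle=0$ for every null taxon, $k(0)=1$, and $k\ge0$.

(B) If $(v,t)$ is admitted, the fraction $f$ of taxa with $|\langle v,\mu_i\rangle-t|>\delta_0$ is less than $\gamma+4\eta=1/(d+2)$. Indeed, $k\le1$, and $k(\Omega y)\le\eta$ for $|y|>\delta_0$. Hence $1-\gamma-4\eta/3\le1-f+\eta$.

Let $\mu_i^\circ$ be the projection of $\mu_i$ onto $\mathbf 1^\perp$. The convex hull $\mathcal K$ of these points lies in a subspace of dimension $d+1$. For each admitted pair, consider the compact convex set
$$\{y\in\mathcal K:|\langle v,y\rangle-t|\le\delta_0\}.$$
By (B), it omits $\mu_i^\circ$ for fewer than $m/(d+2)$ indices $i$. Any $d+2$ such sets therefore share one of the points. By (F5), all of them share a point $y_0$. The vector $y_0-\bar L$ satisfies the constraints of Step 3, so they are feasible.

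By (A), the output then satisfies $|\langle v,g+\bar L\rangle|\le\delta_0$ for every unit $v$ in the range of $P$. This is $|P\Delta|\le\delta_0$. Finally, $\delta_0\to0$ and $b^2+\nu e^2=|P\Delta|^2$.

*Necessity.* Theorem 2 with $a=1$ excludes $\gamma\ge1/(d+2)$. Suppose now that $n\Lambda/m\ge c$ along a subsequence, and that a consistent normalization exists. Choose positive $\epsilon_n\to0$ with $\sup_{\mathcal P}\mathbb P(|b|>\epsilon_n)\to0$. Put
$$m'=\max\big\{\lceil m/\lfloor\Lambda\rfloor\rceil,\ \min(m,n)\big\}.$$
Then $m'\to\infty$ and $m'\le m$. Along the subsequence, $m'\le Cn$.

Take $m'$ independent taxa as in Theorem 3, with $\gamma/3$ in place of $\gamma$. Repeat each of them $\lfloor m/m'\rfloor$ or $\lceil m/m'\rceil$ times to obtain $m$ taxa. The resulting covariance has norm at most $\lceil m/m'\rceil\le\Lambda$, and at most $2\gamma m/3$ taxa are differential. Conditionally on the design, this model belongs to $\mathcal P$ almost surely. Its CLR table is a function of the original one. Our normalization therefore induces a normalization of the $m'$ taxa with the same $\Delta$.

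Let $\kappa^2=\epsilon_n/\sqrt{m'(m'+n)}$. Then $\kappa\sqrt n\ge c\sqrt{\epsilon_n}$, so $\delta_n=\epsilon_n/(\kappa\sqrt n)\to0$. Theorem 3(i) gives $\liminf\sup_{\mathcal P}\mathbb P(|b|>\epsilon_n)\ge\gamma/3$ along the subsequence, a contradiction. ∎

**Proof of Proposition 1.** Let $\bar E$ be the vector of column means of $E$. We have $P'W_i=P'(E_i-\bar E)$ and $P'\Delta=-P'\bar E$, while $\mathbb E|P'\bar E|^2/\nu\le\Lambda/m$. So $e\to0$, and $m^{-1}\sum_i|\tilde\sigma_i-\sigma_i|=O_{\mathbb P}(Q^{-1/2})$. Lemma S1 applies with $N=1$.

The arguments for (A) and (B) now hold for $v=\tilde u/|\tilde u|$, with $\gamma+4\eta=1/2$. An admitted pair exists. For any admitted $(v,t)$, more than half of the $\langle v,\mu_i\rangle$ are within $\delta_0$ of $t$, and more than half are zero. Hence $|t|\le\delta_0$. For the selected pair, $b=-t$. ∎

**Proof of Proposition 2.** The argument follows [23]. Let $Z_i=(|\tilde u|\alpha_i+\xi_i)/\sigma_i$. Since $e\to0$, we have $m^{-1}\sum_i|\hat\sigma_i-\sigma_i|=o_{\mathbb P}(1)$. Fix $t>\epsilon>0$. By (2), all but $o_{\mathbb P}(m)$ taxa satisfy
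$$\mathbb I(|Z_i|>t+\epsilon)\le\mathbb I(|T_i|\ge t)\le\mathbb I(|Z_i|>t-\epsilon).$$
By (F1), for a fixed Lipschitz $f$ and a deterministic set $S$, the variance of $m^{-1}\sum_{i\in S}f(Z_i)$ is $O(\Lambda/m)$. The $Z_i$ have uniformly bounded densities. Approximating the indicators by Lipschitz functions gives
$$\frac1m\sum_{i\in S}\big\{\mathbb I(|T_i|\ge t)-\mathbb P(|Z_i|\ge t)\big\}=o_{\mathbb P}(1).$$
By monotonicity, this is uniform in $t\in[0,t_0]$.

Let $R$ be the number of BH rejections. Take $S$ to be all taxa and use (4). With probability tending to one, $R\ge cm$, and the cutoff $t^*$ defined by $2F_\nu(-t^*)=qR/m$ is at most $t_0$. Now take $S$ to be the null taxa. The number of false rejections is at most $qR+o_{\mathbb P}(m)$. The false discovery proportion is thus at most $q+o_{\mathbb P}(1)$, and it is bounded by one. ∎

**Proof of Corollary 1.** We use the prior from the proof of Theorem 3, and we ignore rank-deficient designs, whose probability vanishes. By the proof of part (iii), two facts suffice. The first is $e=O_{\mathbb P}(1)$. The second is that $|b|$ exceeds some diverging sequence with probability at least $1-(1-p)^r-o(1)$.

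(a) Choose $\kappa$ as in Theorem 3(iii). Here $L=\alpha z^\top+E$. Regress $\Delta$ on $(z,u,\mathbf 1,c_2,\dots,c_d)$, and call the first two coefficients $D_z$ and $D_u$. The proof of Theorem 3, with $z$ as the covariate of interest, gives both facts with $\sqrt nD_z$ in place of $b$.

The vector $u$ is independent of $(\Delta,z,c_2,\dots,c_d)$. The residual of $\Delta$ on $(z,\mathbf 1,c_2,\dots,c_d)$ has norm $O_{\mathbb P}(\sqrt n)$. Hence $\sqrt nD_u=O_{\mathbb P}(1)$. Since $z=u+c_1$, the stated design has the same column space, the same $e$, and $b=|\tilde u|(D_z+D_u)$. As $|\tilde u|^2/n\to1/2$, the claim follows.

(b) Let $\kappa\sqrt n\to\infty$ so slowly that $\lambda$, $\kappa^2m^{3/2}$ and $n\rho^4$ all tend to zero. This is possible because $n/m^{3/2}\to\infty$. Form $M$ as before, now with binary $u$.

Given $\theta$, the law of a column of $M$ differs from the Gaussian case only along $\theta$. In that direction the two densities are $f_1$, the equal mixture of $N(\pm\sqrt\rho,1)$, and $f_2$, that of $N(0,1+\rho)$. Let $\varphi$ be the standard normal density. Since $f_2\ge\varphi/\sqrt{1+\rho}$, expansion in Hermite polynomials gives
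$$\int\frac{(f_1-f_2)^2}{f_2}\le\sqrt{1+\rho}\sum_{l\ge4}\frac{(\mathbb Eu_1^l-\mathbb E\zeta^l)^2\rho^l}{l!}\le C\rho^4 .$$
The laws of $(\theta,M)$ under the two designs are therefore $o(1)$ apart in total variation. Consequently $|Ph|=O_{\mathbb P}(\sqrt n)$ and $e=O_{\mathbb P}(1)$. Also, (S9) holds with $v=MPh/n$ and $\sigma=0$.

Let $y=\kappa M^\top\theta$, which has the law of $\rho u+\sqrt\rho\,N(0,I_n)$. Given $(\mathcal F,\theta)$, the $u_s$ are independent with means $\tanh y_s$. Since $|\tanh y_s-y_s|\le|y_s|^3$,
$$\langle Ph,u\rangle=\kappa\langle MPh,\theta\rangle+O_{\mathbb P}(\sqrt n+n\rho^{3/2})=\kappa n\{\langle v,\theta\rangle+o_{\mathbb P}(1)\}.$$
By (S7) and (S9), $|b|>(\kappa\sqrt n)^{1/2}$ with probability at least $1-(1-p)^r-o(1)$. ∎
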